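\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\xQ}{x_{\mathrm Q}}
\newcommand{\JQ}{J_{\mathrm Q}}
\newcommand{\ta}{\underline{\alpha}}
\newcommand{\mle}{\underline{\alpha}^*}
\newcommand{\dom}{\mathcal A}
\newcommand{\PP}[1]{P_{Y|X}^{(#1)}}

\begin{document}

\title{A Short Proof of the Risk Expansion for In-Context Learning via One Newton Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
In-context learning (ICL) allows a large language model (LLM) to answer a query after seeing a few demonstrations. Liu, Tang, and Huang model ICL as maximum likelihood estimation. Their main theorem states that the expected excessive risk (EER) with $n$ demonstrations is $r/n+o(1/n)$ for an explicit coefficient $r$. This work gives a short and complete proof of that theorem. The quantity $r/n$ is exactly the expected quadratic loss of one Newton step, and one deterministic inequality compares this loss with the true one. The proof needs neither a consistency argument nor the convergence of random matrices. It also dispenses with the assumed uniform bound on the Fisher information, and it bounds the error by an explicit multiple of $n^{-3/2}$ for every $n$.
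\end{abstract}

\section{Introduction}

An LLM can adapt to a task from demonstrations in its prompt while its weights stay fixed. This ability, known as ICL, has been interpreted as implicit Bayesian inference \cite{Xie}, as gradient descent \cite{Oswald}, and through a linear probabilistic model \cite{Tang}. Liu, Tang, and Huang \cite{Liu} consider a general parametric model in which the LLM computes the maximum likelihood estimator (MLE) from the demonstrations. They measure performance by the EER, which is the expected Kullback--Leibler (KL) divergence at the query, and their main result \cite[Thm.~1]{Liu} identifies its leading term.

One line of related research studies the risk of the MLE, including the case where training and test inputs differ \cite{Shimodaira,Ge}. Two-sided finite-sample bounds on the expected risk appear in \cite[Thm.~5.1]{Frostig} and \cite[Lemma~1]{Chaudhuri}. These bounds concern identically distributed samples, convex losses, and compact parameter sets. Their proofs use concentration inequalities and a separate estimate on a failure event, and they do not cover the setting of \cite{Liu}.

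Another line compares an optimizer with one Newton step. That the error of this step is quadratic in the gradient is classical \cite[Sec.~9.5]{Boyd}. Deterministic local versions are given in \cite{Kuchibhotla,Spokoiny}, and global versions under strong convexity are used to study influence functions \cite{Koh} and approximate cross-validation \cite{Wilson}. Our estimate~\eqref{eq:newton} is this known bound, which we derive in full. Closest to our argument is the sketch of \cite[Thm.~2]{Liu}, which expands at the true parameter to obtain an upper bound for exponential families. For the general theorem, however, the only proof known to us is the one in the appendix of \cite{Liu}. It evaluates Hessians at random intermediate points and must then pass to the limit in a product of three random matrices.

In this work, we observe that the assumptions of \cite{Liu} force the log-likelihood to be strongly concave. The Newton bound therefore holds for every realization of the demonstrations, and the theorem follows by taking one expectation. The tools are standard; the contributions are the following:
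\begin{itemize}
\item we prove \cite[Thm.~1]{Liu} from Taylor's formula and one moment estimate, without the uniform bound on the Fisher information;
\item we obtain from the same lines a two-sided bound for all $n$ and for general parametric distributions; and
\item we deduce a two-sided form of \cite[Thm.~2]{Liu}, with a correction to its constants.
\end{itemize}

\textit{Notation}: We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_1$ for the $\ell_1$ norm. A matrix $A$ has transpose $A\T$, trace $\tr\{A\}$, and smallest singular value $\sigma_{\min}(A)$. The relation $A\succeq B$ means that $A-B$ is positive semi-definite. The gradient $\nabla$ and the Hessian $\nabla^2$ are taken with respect to the parameter.

\section{Problem Formulation}

We recall the model of \cite{Liu}. Let $\PP{\alpha}$, $\alpha\in\dom\subseteq\mathbb R^K$, be a family of conditional distributions of an answer given an input text, and let $\ta\in\dom$ be the true parameter. Fix a query $\xQ$ and demonstration inputs $x^n=(x_1,\ldots,x_n)$. Given these inputs, the answers $Y_i\sim\PP{\ta}(\cdot|x_i)$ are independent. The symbol $\E$ without a subscript denotes expectation over these answers, conditioned on $x^n$.

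The MLE $\mle$ minimizes over $\dom$ the function
\begin{align*}
F(\alpha):=-\frac1n\sum_{i=1}^n\log\PP{\alpha}(Y_i|x_i).
\end{align*}
A parameter error $h$ causes the loss
\begin{align*}
D(h):=D_{\mathrm{KL}}\bigl(\PP{\ta}(\cdot|\xQ)\,\big\|\,\PP{\ta+h}(\cdot|\xQ)\bigr)
\end{align*}
at the query, and the EER is
\begin{align*}
\ell(\xQ;x^n):=\E\bigl[D(\mle-\ta)\bigr].
\end{align*}
The Fisher information matrix (FIM) is
\begin{align*}
J(\alpha;x):=-\E_{\PP{\alpha}(\cdot|x)}\bigl[\nabla^2\log\PP{\alpha}(Y|x)\bigr],
\end{align*}
and we abbreviate $\JQ:=J(\ta;\xQ)$. Let $s_i:=\nabla\log\PP{\ta}(Y_i|x_i)$ be the score of the $i$-th demonstration.

The five assumptions of \cite{Liu} are listed next. They are imposed for all $\alpha\in\dom$ and $x\in\{\xQ,x_1,\ldots,x_n\}$, with constants that do not depend on $n$.
\begin{enumerate}
\item[1.] (centered score) $\E_{\PP{\alpha}(\cdot|x)}\bigl[\nabla\log\PP{\alpha}(Y|x)\bigr]=0$.
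\item[2.] (bounded FIM) $J(\alpha;x)\preceq c_1I$.
\item[3.] (nondegenerate Hessian) $\sigma_{\min}\bigl(\nabla^2F(\alpha)\bigr)\ge c_2>0$.
\item[4.] (bounded third derivatives) For every $y$, the third-order partial derivatives of $\log\PP{\alpha}(y|x)$ in $\alpha$ are at most $c_3$ in absolute value.
\item[5.] (bounded fourth moment) $\E\|s_i\|^4\le c_4$ for every $i$.
\end{enumerate}

We also spell out the conventions that are implicit in \cite{Liu}. The log-densities are three times differentiable in $\alpha$, the matrix $\JQ$ exists, the set $\dom$ is convex, and the MLE is attained in the interior of $\dom$. The last two are used in \cite[Eqs.~(26)--(28)]{Liu} to expand along the segment from $\ta$ to $\mle$ and to conclude that the gradient vanishes at the MLE. Some such convention is necessary. If $Y\sim\mathcal N(\alpha,1)$, $\dom=[0,\infty)$, and $\ta=0$, then Assumptions~1--5 hold, but $n\ell=1/4$ while the coefficient $r$ defined below equals $1/2$. Remark~\ref{rem:boundary} returns to the case of an MLE on the boundary.

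\section{Asymptotic Performance of EER}

Define the average score and two random matrices by
\begin{align*}
s:=\frac1n\sum_{i=1}^ns_i,\qquad A_n:=\nabla^2F(\ta),\qquad M_n:=n\,ss\T .
\end{align*}
The EER coefficient of \cite{Liu} is
\begin{align}\label{eq:r}
r(\xQ;x^n):=\frac12\tr\bigl\{\E[A_n^{-1}M_nA_n^{-1}]\,\JQ\bigr\}.
\end{align}
The following theorem contains \cite[Thm.~1]{Liu}.

\begin{theorem}\label{thm:main}
Let Assumptions~1, 3, 4, and 5 hold, and set
\begin{align}\label{eq:C}
C:=c_3K^{3/2}\Bigl(\frac{\|\JQ\|}{2c_2^4}+\frac{1}{6c_2^3}\Bigr).
\end{align}
Then, for every $n$,
\begin{align}\label{eq:main}
\Bigl|\ell(\xQ;x^n)-\frac{r(\xQ;x^n)}{n}\Bigr|\le C\,\E\|s\|^3\le\frac{C(3c_4)^{3/4}}{n^{3/2}} .
\end{align}
In particular,
\begin{align*}
\lim_{n\to\infty}\bigl(n\,\ell(\xQ;x^n)-r(\xQ;x^n)\bigr)=0 .
\end{align*}
\end{theorem}
\begin{IEEEproof}
The proof is given in the Appendix.
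\end{IEEEproof}

\begin{remark}
The proof in \cite{Liu} rests on three probabilistic estimates:
\begin{enumerate}
\item[(i)] mean-square consistency of the MLE, obtained from Assumption~2 and the identity between the FIM and the covariance of the score;
\item[(ii)] mean-square convergence to zero of a difference of two matrix products, each containing two inverse Hessians; and
\item[(iii)] boundedness of the second moment of $M_n$.
\end{enumerate}
Estimates (ii) and (iii) are stated there without details. Our proof needs only (iii), which is the fourth-moment bound~\eqref{eq:moment}. It inverts only the matrix $A_n$ that appears in the statement, and it never differentiates under an expectation.
\end{remark}

\begin{remark}
We also avoid the step \cite[Eq.~(28)]{Liu}, which applies the mean-value equality to a gradient. That equality can fail when $K\ge2$. For example, $e^u\cos v$ has the same gradient at $(0,0)$ and $(0,2\pi)$, although its Hessian is an orthogonal matrix along the segment between them. Singular values alone thus do not control $\|\mle-\ta\|$. One needs the sign of the Hessian, which we read off at the MLE.
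\end{remark}

\section{Non-Asymptotic Bound of EER}

Since~\eqref{eq:main} holds for every $n$, exponential families need no new expansion. Suppose that
\begin{align}\label{eq:exp}
\PP{\alpha}(y|x)=P_Y(y)\exp\bigl(\alpha\T f(x,y)-b(\alpha,x)\bigr).
\end{align}
With $m:=(K^2+2K)c_1^2+c_4/n$, the constants of \cite[Thm.~2]{Liu} are
\begin{gather*}
a_1:=\frac{c_1^{3/2}c_3K^2m^{1/2}}{2c_2^2},\qquad a_2:=\frac{c_3K^{3/2}m^{3/4}}{6},\\
a_3:=\frac{c_1c_3^2K^3m}{8c_2^2}.
\end{gather*}

\begin{theorem}\label{thm:exp}
For the family~\eqref{eq:exp}, Assumptions~1--5 imply
\begin{align}\label{eq:expbound}
\Bigl|\ell(\xQ;x^n)-\frac{r(\xQ;x^n)}{n}\Bigr|\le\Bigl(\frac{a_1}{c_2^2}+\frac{a_2}{c_2^3}\Bigr)\frac{1}{n^{3/2}} .
\end{align}
\end{theorem}
\begin{IEEEproof}
In an exponential family, the FIM $\nabla^2b$ is the covariance matrix of the score. Hence $\|\JQ\|\le c_1$, and $J_i:=\E[s_is_i\T]$ satisfies $0\preceq J_i\preceq c_1I$. Independence gives $\E\|s\|^2\le Kc_1/n$ and
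\begin{align*}
n^4\,\E\|s\|^4&\le nc_4+\sum_{i\ne j}\bigl(\tr\{J_i\}\tr\{J_j\}+2\tr\{J_iJ_j\}\bigr)\\
&\le n^2m .
\end{align*}
Thus $n^{3/2}\,\E\|s\|^3$ is at most $(Kc_1m)^{1/2}$ by the Cauchy--Schwarz inequality, and at most $m^{3/4}$ by Jensen's inequality. In~\eqref{eq:main}, use the first bound with the first term of~\eqref{eq:C} and the second bound with the second term.
\end{IEEEproof}

\begin{remark}
The bound stated in \cite[Thm.~2]{Liu} is
\begin{align}\label{eq:theirs}
\ell-r/n\le(a_1+a_2)n^{-3/2}+a_3n^{-2}.
\end{align}
It follows from~\eqref{eq:expbound} when $c_2\ge1$, which can be arranged by rescaling the parameter.

Without such a normalization,~\eqref{eq:theirs} can fail. Take $\dom=\mathbb R$, $\ta=0$, $P_Y=\mathcal N(0,1)$, and, for $t>0$,
\begin{align*}
f(x_i,y)=ty,\qquad f(\xQ,y)=t\operatorname{sign}(y)\,\mathbf 1\{|y|>2\}.
\end{align*}
The assumptions hold with $c_1=c_2=t^2$, $c_3=2t^3$, and $c_4=3t^4$, so $a_1,a_2,a_3\to0$ as $t\to0$. On the other hand, $t\mle$ is the sample mean $\bar Y\sim\mathcal N(0,1/n)$. With $p:=P_Y(|Y|>2)<1/3$, we obtain $r=p/2$ and
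\begin{align*}
\ell&=\E\log(1-p+p\cosh\bar Y)\\
&=\frac{p}{2n}+\frac{p-3p^2}{8n^2}+O(n^{-3}).
\end{align*}
For a fixed large $n$, the left side of~\eqref{eq:theirs} is therefore positive and independent of $t$, while the right side tends to zero with $t$.
\end{remark}

\section{Conclusion}

In this work, we gave a short proof of the EER expansion of \cite{Liu}. The leading term is the expected quadratic loss of one Newton step from the true parameter, and the remainder is controlled by the third moment of the average score. The same inequality yields both the asymptotic and the non-asymptotic result. It shows that the EER coefficient describes the performance of ICL in this model, up to an explicit error, for any finite number of demonstrations.

\appendix[Proof of Theorem~\ref{thm:main}]

\begin{IEEEproof}
The idea is to compare the estimation error $d$ with the Newton step $z$ for $F$ at $\ta$. Since $s=-\nabla F(\ta)$, these are
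\begin{align*}
d:=\mle-\ta,\qquad z:=A_n^{-1}s .
\end{align*}
Put $\rho:=\|s\|/c_2$ and $\kappa:=c_3K^{3/2}$. By Assumption~4 and $\|u\|_1\le\sqrt K\|u\|$, the third derivative of each log-density, and hence of $F$, is a trilinear form of norm at most $\kappa$.

First, we show that $z$ is close to $d$. At the interior minimizer, $\nabla F(\mle)=0$ and $\nabla^2F(\mle)\succeq0$. The smallest eigenvalue of $\nabla^2F$ is continuous on the convex set $\dom$ and avoids $(-c_2,c_2)$ by Assumption~3. Therefore $\nabla^2F\succeq c_2I$ on all of $\dom$, and
\begin{align}\label{eq:monotone}
d\T s=d\T\bigl(\nabla F(\mle)-\nabla F(\ta)\bigr)\ge c_2\|d\|^2 .
\end{align}
Taylor's inequality for $\nabla F$ at $\ta$ gives $\|s-A_nd\|\le\kappa\|d\|^2/2$. As $\|A_n^{-1}\|\le1/c_2$, we obtain
\begin{align}\label{eq:newton}
\|d\|\le\rho,\qquad\|z\|\le\rho,\qquad\|d-z\|\le\frac{\kappa\rho^2}{2c_2}.
\end{align}

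Next, we compare the losses. Fix $h$ with $\ta+h\in\dom$, expand $-\log\PP{\ta+h}(y|\xQ)$ to second order in $h$, and average over $y\sim\PP{\ta}(\cdot|\xQ)$. The linear term vanishes by Assumption~1, so $|D(h)-\frac12h\T\JQ h|\le\kappa\|h\|^3/6$. Taking $h=d$ and using~\eqref{eq:newton},
\begin{align}
\bigl|D(d)-\tfrac12z\T\JQ z\bigr|
&\le\tfrac12\bigl|(d-z)\T\JQ(d+z)\bigr|+\tfrac{\kappa}{6}\|d\|^3\nonumber\\
&\le\kappa\Bigl(\frac{\|\JQ\|}{2c_2}+\frac16\Bigr)\rho^3=C\|s\|^3 .\label{eq:pathwise}
\end{align}

Finally, we take expectations. The $s_i$ are independent and centered, so $\E[(s_i\T s_j)(s_k\T s_l)]$ vanishes unless the four indices split into two pairs of equal indices. There are at most $3n^2$ such quadruples, and each contributes at most $c_4$ by H\"older's inequality and Assumption~5. Hence
\begin{align}\label{eq:moment}
\E\|s\|^4\le3c_4/n^2,
\end{align}
and Jensen's inequality gives $\E\|s\|^3\le(3c_4)^{3/4}n^{-3/2}$. Since $n\,zz\T=A_n^{-1}M_nA_n^{-1}$, definition~\eqref{eq:r} says that $\E[\frac12z\T\JQ z]=r(\xQ;x^n)/n$, which is finite because $\|z\|\le\rho$. Also $\E[D(d)]=\ell(\xQ;x^n)$. Taking the expectation of~\eqref{eq:pathwise} proves~\eqref{eq:main}.
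\end{IEEEproof}

\begin{remark}\label{rem:boundary}
With a finite set of answers and a compact $\dom$, the MLE may lie on the boundary, a case that the proof in \cite{Liu} does not treat. The argument above extends to it if $F$ is convex, as it is for~\eqref{eq:exp}, and $\dom$ contains a ball of radius $\varepsilon$ around $\ta$. Indeed, Assumption~3 then gives $\nabla^2F\succeq c_2I$ directly. Optimality gives $d\T\nabla F(\mle)\le0$, so the equality in~\eqref{eq:monotone} becomes ``$\ge$'' and still $\|d\|,\|z\|\le\rho$. If $\mle$ is on the boundary, then $\varepsilon\le\|d\|\le\rho$, whence $\|d-z\|\le2\rho\le2\rho^2/\varepsilon$. Theorem~\ref{thm:main} therefore holds with $C$ increased by $2\|\JQ\|/(\varepsilon c_2^3)$.
\end{remark}

\end{document}
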